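# A One-Sum Convergence Proof for Generalized Conditional Gradient with Gradient Sliding

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized conditional gradient with gradient sliding (GCG-GS), due to Cheung and Lou, solves composite convex problems with $O(1/\sqrt{\epsilon})$ gradients and $O(1/\epsilon)$ linear subproblems. Existing analyses of such an inner loop first derive a primal rate and then convert it into a duality gap bound. We replace both stages by one telescoping sum, which proves the convergence theorems for the general and the refined algorithm with their original numerical constants. The refined theorem needs one correction: its constant $\kappa(x)$ must also bound the gauge of the inner iterates. A two-dimensional example shows that the theorem is false otherwise. We also show that the printed constant becomes valid if the inner loop returns two points.

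## 1 Introduction

We consider the problem

$$\min_{x\in\mathcal X} F(x)=l(x)+r(x), \tag{1}$$

where $\mathcal X$ is a real inner product space, $l$ is convex with $L$-Lipschitz gradient, and $r$ is closed, proper and convex.

Accelerated proximal gradient methods reach accuracy $\epsilon$ with $O(1/\sqrt\epsilon)$ gradients, but need the proximal map of $r$. The generalized conditional gradient method (GCG) needs only a linear operator (LO), at the price of $O(1/\epsilon)$ gradients [Yu *et al.*, 2014]. Conditional gradient sliding [Lan and Zhou, 2016] combines the advantages by approximating each proximal map with an inner loop of LO calls. Cheung and Lou [2015] carried this scheme over to Problem (1). Their Theorem 1 treats an exact LO. Their main result, Theorem 2, treats gauge regularizers with an inexact LO, local improvement steps and an averaged return value.

The difficulty lies in the inner loop, and the proofs we know handle it in two stages.[^1] They first solve a recursion to obtain the primal rate. They then insert that rate into a second, differently weighted summation to bound the duality gap. The second stage is either a summation by parts ([Lacoste-Julien *et al.*, 2013]; [Lan and Zhou, 2016]; [Takahashi, 2026]) or an argument over a window of late iterations ([Jaggi, 2013]; [Bach, 2015]; [Zhao, 2026]).

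In this paper we remove the second stage. The primal rate is normally proved by discarding a nonnegative term. If that term is kept, the same sum bounds both parts of the gap. The resulting proof uses no duality theory and no cited convergence result.

Theorem 2 cannot be proved literally as printed, because it charges the LO error only to the gauge $\kappa(x)$ of the comparison point. Section 4 gives a counterexample. We prove the theorem for the unchanged algorithm with $\kappa(x)$ replaced by a common bound on the gauges of $x$ and the inner iterates. We also prove it with $\kappa(x)$ itself after changing the return value.

[^1]: Cheung and Lou defer their proof to an external file, which we have not seen. Our comparison is with the proofs cited here.

## 2 Background

Throughout, $x$ is a fixed comparison point with $F(x)<\infty$, and $D_0=\|x_0-x\|^2>0$. Function values at starting points are finite. We write $\alpha_t=\frac{2}{t+2}$ and $S_t=\frac{t(t+1)}2$, so that

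$$S_{t+1}(1-\alpha_t)=S_t,\qquad S_{t+1}\alpha_t=t+1.$$

### 2.1 Generalized Conditional Gradient

Given $g,u_0\in\mathcal X$ and $\beta>0$, an inner loop produces iterates $u_1,u_2,\dots$ for minimizing

$$\Phi(v)=\phi(v)+r(v),\qquad \phi(v)=\langle g,v\rangle+\frac\beta2\|v-u_0\|^2. \tag{2}$$

GCG linearizes $\phi$ at $u_t$. Since $\phi$ is quadratic, the resulting model is

$$\Lambda_t(v):=\phi(u_t)+\langle\nabla\phi(u_t),v-u_t\rangle+r(v)=\Phi(v)-\frac\beta2\|v-u_t\|^2, \tag{3}$$

and we have the exact expansion

$$\phi((1-\alpha)u_t+\alpha v)=\phi(u_t)+\alpha\langle\nabla\phi(u_t),v-u_t\rangle+\frac{\beta\alpha^2}{2}\|v-u_t\|^2. \tag{4}$$

The exact LO returns a minimizer $v_t$ of $\Lambda_t$. The duality gap is $G_t=\Phi(u_t)-\Lambda_t(v_t)$.

### 2.2 Approximation Techniques for Gauge Regularizers

Let $r=h\circ\kappa$, where $h$ is convex and nondecreasing on $[0,\infty)$, and $\kappa$ is the gauge of a compact convex set $\mathcal C\ni0$. The method of [Yu *et al.*, 2014] maintains numbers $\rho_t\ge\kappa(u_t)$, so that

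$$E_t:=\phi(u_t)+h(\rho_t)\ge\Phi(u_t).$$

For a fixed $\delta\ge0$, step $t$ picks an atom $a_t\in\mathcal C$ with

$$\langle a_t,\nabla\phi(u_t)\rangle\le\min_{a\in\mathcal C}\langle a,\nabla\phi(u_t)\rangle+\frac{\delta\beta\alpha_t}{2}. \tag{5}$$

It then optimizes the scale $\theta$ of this atom and calls a local routine, **Improve**. The outcome may be any pair $(u_{t+1},\rho_{t+1})$ with $\rho_{t+1}\ge\kappa(u_{t+1})$ and

$$E_{t+1}\le\min_{\theta\ge0}\Big\{\phi((1-\alpha_t)u_t+\theta a_t)+(1-\alpha_t)h(\rho_t)+\alpha_th(\theta/\alpha_t)\Big\}. \tag{6}$$

By Eq. (4), this is the requirement in Eqs. (35)–(36) of [Cheung and Lou, 2015].

### 2.3 Gradient Sliding

Stage $k=0,\dots,K-1$ of the outer loop computes

$$z_{k+1}=(1-\gamma_k)y_k+\gamma_kx_k,\qquad g_k=\nabla l(z_{k+1}),\qquad y_{k+1}=(1-\gamma_k)y_k+\gamma_kw_k. \tag{7}$$

The points $w_k$ and $x_{k+1}$ come from an inner loop on $\Phi_k$, which is Eq. (2) with $(g,u_0,\beta)=(g_k,x_k,\beta_k)$. Both algorithms of Cheung and Lou have $w_k=x_{k+1}$. All that the outer loop needs is

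$$\Phi_k(w_k)+\frac{\beta_k}2\|x_{k+1}-x\|^2\le\Phi_k(x)+\eta_k. \tag{8}$$

The following estimate is standard ([Tseng, 2008]; [Lan and Zhou, 2016]). Put $\Gamma_0=1$ and $\Gamma_k=\prod_{i=1}^k(1-\gamma_i)$.

**Lemma 1.** *Let $\gamma_0\in(0,1]$, $\gamma_k\in(0,1)$ for $k\ge1$, and $\beta_k\ge L\gamma_k$. If Eq. (8) holds at every stage, then*

$$\begin{aligned}F(y_K)-F(x)\le{}&\Gamma_{K-1}(1-\gamma_0)\big(F(y_0)-F(x)\big)\\&+\sum_{k=0}^{K-1}\frac{\Gamma_{K-1}\gamma_k}{\Gamma_k}\Big[\frac{\beta_k}2\big(\|x_k-x\|^2-\|x_{k+1}-x\|^2\big)+\eta_k\Big].\end{aligned} \tag{9}$$

*In particular, the choice*

$$\beta_k=\frac{2L}{k+1},\qquad\gamma_k=\frac2{k+2},\qquad\eta_k=\frac{\beta_kD_0}{K} \tag{10}$$

*gives*

$$F(y_K)-F(x)\le\frac{6LD_0}{K(K+1)}. \tag{11}$$

*Proof.* Let $c=l(z_{k+1})-\langle g_k,z_{k+1}\rangle$, so that $c+\langle g_k,\cdot\rangle\le l$. Note that $y_{k+1}-z_{k+1}=\gamma_k(w_k-x_k)$. Smoothness, convexity and Eq. (8) give, in turn,

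$$\begin{aligned}F(y_{k+1})&\le c+\langle g_k,y_{k+1}\rangle+r(y_{k+1})+\tfrac{\gamma_k\beta_k}2\|w_k-x_k\|^2\\&\le(1-\gamma_k)F(y_k)+\gamma_k\big[c+\Phi_k(w_k)\big]\\&\le(1-\gamma_k)F(y_k)+\gamma_k\big[F(x)+\tfrac{\beta_k}2(\|x_k-x\|^2-\|x_{k+1}-x\|^2)+\eta_k\big].\end{aligned}$$

Subtract $F(x)$, divide by $\Gamma_k$ and sum to obtain Eq. (9). Under Eq. (10) we have $\gamma_0=1$, $\Gamma_k=1/S_{k+1}$ and $\gamma_k\beta_k/\Gamma_k=2L$. The right side of Eq. (9) is then at most $(LD_0+2LD_0)/S_K$. ∎

## 3 The Proposed Proof

Both inner loops are handled by the following lemma.

**Lemma 2.** *Let $m\ge1$ and $B\ge0$. Suppose that real numbers $E_0,\dots,E_{m+1}$ and $\lambda_0,\dots,\lambda_m$ satisfy*

$$E_{t+1}\le(1-\alpha_t)E_t+\alpha_t\lambda_t+\frac B2\alpha_t^2\qquad(0\le t\le m). \tag{12}$$

*If there is a number $P$ with every $E_t\ge P$ and every $\lambda_t\le P$, then*

$$\sum_{t=1}^m\frac t{S_m}(E_t-\lambda_t)\le\frac{6B}{m+2}. \tag{13}$$

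*Proof.* Put $b=\frac{m+1}{m+2}B$. Subtract $P$ from Eq. (12), multiply by $S_{t+1}$ and sum over $t<n$:

$$S_n(E_n-P)+\sum_{t<n}(t+1)(P-\lambda_t)\le nb\qquad(1\le n\le m+1). \tag{14}$$

Every term on the left is nonnegative. The first term gives $n(E_n-P)\le2b$. The remaining terms, with $n=m+1$ and $t\le\frac m{m+1}(t+1)$, give $\sum_{t=1}^mt(P-\lambda_t)\le mb$. Hence $\sum_{t=1}^mt(E_t-\lambda_t)\le3mb$, which is Eq. (13). ∎

### 3.1 General GCG-GS

**Algorithm Description:**
The inner loop computes $v_t$ exactly. If $G_t\le\eta_k$, it returns $w_k=x_{k+1}=u_t$. Otherwise it moves to a minimizer $u_{t+1}$ of $\Phi$ on the segment $[u_t,v_t]$. The solution path is assumed to be bounded: $\|v_t-u_t\|^2\le D_s$.

**Convergence Analysis:**
The next two statements are Theorem 1 and Corollary 1 of [Cheung and Lou, 2015], with their implicit parameter ranges written out. As in that paper, we ignore the rounding of $K$ when expressing counts in terms of $\epsilon$.

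**Theorem 1.** *For the general GCG-GS,*

*a) Eq. (9) holds for all $\gamma_k,\beta_k$ as in Lemma 1;*

*b) in stage $k$, for every $t\ge1$ that is reached,*

$$\min_{0\le i\le t}G_i\le\frac{6\beta_kD_s}{t+2}. \tag{15}$$

*Proof.* a) The returned point satisfies $\Phi(u_t)-\Lambda_t(x)\le G_t\le\eta_k$. By Eq. (3), this is Eq. (8).

b) Define $u_{t+1}$ by the line search even if the loop stops at $t$. Take $E_i=\Phi(u_i)$, $\lambda_i=\Lambda_i(v_i)$ and $B=\beta_kD_s$. The line search does at least as well as the step size $\alpha_i$, so Eq. (4) and the convexity of $r$ give Eq. (12). By Eq. (3), $\lambda_i\le\inf\Phi$. Apply Lemma 2 with $P=\inf\Phi$ and $m=t$. ∎

**Corollary 1.** *With the parameters of Eq. (10),*

*a) Eq. (11) holds, so $K=\sqrt{6LD_0/\epsilon}$ gradients give an $\epsilon$ solution;*

*b) the number of LO calls satisfies*

$$T_K\le\frac{6D_s}{D_0}K^2+K=\frac{36LD_s}\epsilon+\sqrt{\frac{6LD_0}\epsilon}.$$

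*In the degenerate case $6KD_s<D_0$, this count omits the stopping test at $t=1$, which is certain to succeed.*

*Proof.* Part a) follows from Lemma 1. For b), put $N=6KD_s/D_0$. By Eq. (15), a stage stops at an index $t\le\max\{1,\lceil N\rceil-2\}$. It therefore makes at most $\max\{2,N\}\le N+1$ calls if $N\ge1$. If $N<1$, only the call at $t=0$ is needed. ∎

### 3.2 Refined GCG-GS for Gauge Regularized Problems

**Algorithm Description:**
The inner loop takes $m$ steps obeying Eqs. (5)–(6). It updates $\bar u_{t+1}=(1-\alpha_t)\bar u_t+\alpha_tu_{t+1}$ and returns

$$w_k=x_{k+1}=\bar u_m=\sum_{t=1}^m\frac t{S_m}u_t. \tag{16}$$

These are Algorithms 3–4 of [Cheung and Lou, 2015]. That paper states its bounded path assumption in words. We make it precise, and add the gauge bound, as follows. In every stage,

$$\kappa(z)\le R,\qquad\|\kappa(z)a_t-u_t\|^2\le D_s\qquad\text{for } z\in\{x,u_0,\dots,u_{m+1}\},\ 0\le t\le m. \tag{17}$$

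Thus $D_s>0$, like $D_0$, measures squared distances, and atoms are measured after scaling. The points $a_m$ and $u_{m+1}$ are the next terms of the inner sequences. They occur only in the analysis.

**Convergence Analysis:**

**Theorem 2.** *Assume Eq. (17). Take $\beta_k,\gamma_k$ from Eq. (10), and let*

$$m=\left\lceil\frac{6K(D_s+\delta R)}{D_0}\right\rceil. \tag{18}$$

*a) The output satisfies $F(y_K)-F(x)\le\frac{6LD_0}{K(K+1)}$, so $K=\sqrt{6LD_0/\epsilon}$ gradients give an $\epsilon$ solution.*

*b) The corresponding number of LO calls satisfies*

$$T_K\le\frac{36L(D_s+\delta R)}\epsilon+\sqrt{\frac{6LD_0}\epsilon}. \tag{19}$$

*Proof.* Fix a stage and a point $z$ as in Eq. (17), and put $s=\kappa(z)$. Since $z\in s\mathcal C$, Eq. (5) gives $\langle sa_t-z,\nabla\phi(u_t)\rangle\le s\delta\beta\alpha_t/2$. Insert $\theta=\alpha_ts$ in Eq. (6) and expand by Eq. (4):

$$\begin{aligned}E_{t+1}&\le(1-\alpha_t)E_t+\alpha_t\big[\phi(u_t)+\langle\nabla\phi(u_t),sa_t-u_t\rangle+r(z)\big]+\frac{\beta D_s}2\alpha_t^2\\&\le(1-\alpha_t)E_t+\alpha_t\Lambda_t(z)+\frac{\beta(D_s+\delta\kappa(z))}2\alpha_t^2.\end{aligned} \tag{20}$$

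Let $p$ minimize $\Phi$ among $u_0,\dots,u_{m+1}$, and set

$$P=\Phi(p),\qquad\lambda_t=\min\{\Lambda_t(x),\Lambda_t(p)\},\qquad B=\beta(D_s+\delta R).$$

Eq. (20) holds for both $z=x$ and $z=p$, which gives Eq. (12). Moreover, $\lambda_t\le\Lambda_t(p)\le P$ and $E_t\ge\Phi(u_t)\ge P$. By convexity, Eq. (3) and Lemma 2,

$$\Phi(\bar u_m)+\frac\beta2\|\bar u_m-x\|^2-\Phi(x)\le\sum_{t=1}^m\frac t{S_m}\big(\Phi(u_t)-\Lambda_t(x)\big)\le\frac{6B}{m+2}\le\frac{\beta D_0}K.$$

This is Eq. (8), so Lemma 1 proves a). Part b) follows from $T_K=Km\le6K^2(D_s+\delta R)/D_0+K$. ∎

Eqs. (18)–(19) are the printed formulas whenever $\delta=0$ or one can take $R=\kappa(x)$. The printed constant holds in all cases if the last iterate is returned along with an average.

**Theorem 3.** *Replace Eq. (16) by $w_k=u_m$ and $x_{k+1}=\sum_{t<m}\frac{t+1}{S_m}u_t$. In place of Eq. (17), assume only that $\|\kappa(x)a_t-u_t\|^2\le D_s$ for $t<m$. Then Theorem 2 holds with $R=\kappa(x)$. Moreover, the factor $6$ in Eq. (18) can be lowered to $2$, which lowers the factor $36$ in Eq. (19) to $12$.*

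*Proof.* The derivation of Eq. (14) uses no sign conditions, and for $n=m$ it uses only the steps $t<m$. By Eq. (20), it applies with $\lambda_t=\Lambda_t(x)$, $P=\Phi(x)$ and $B=\beta(D_s+\delta\kappa(x))$. It gives

$$\Phi(u_m)-\Phi(x)+\frac\beta2\sum_{t<m}\frac{t+1}{S_m}\|u_t-x\|^2\le\frac{2B}{m+1}.$$

By convexity, Eq. (8) holds with $\eta_k=\beta D_0/K$ as soon as $m\ge2K(D_s+\delta\kappa(x))/D_0$. Apply Lemma 1 and $T_K=Km$. ∎

**Discussion:**
The simplification is confined to the inner loop, and several of its ingredients are known.

- The one-step estimate (20) follows [Yu *et al.*, 2014].
- Weighted averaging combined with convexity of the gap appears in [Lacoste-Julien *et al.*, 2013] and [Cheung and Lou, 2015].
- Sums like Eq. (14) are used by [Freund and Grigas, 2016] and [Nesterov, 2018] to compare the last objective value with accumulated lower bounds.
- Bach [2015] splits the gap into primal and dual errors, and reads two bounds from one sum in his analysis of mirror descent. His bound on the gap at the conditional gradient iterates still takes two stages.
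- Inner solvers that return two points, as in Theorem 3, appear in [Lan, 2016] and [Pokutta, 2026].

What we add is that Eq. (14), centered at a level $P$ that separates the two sequences, already bounds the average gap at the iterates with the constant $6$. Taking the smaller of the two model values $\Lambda_t(x)$ and $\Lambda_t(p)$ supplies such a level for the refined algorithm.

## 4 Counterexample

This section is not used in the proofs above. It shows that $R$ cannot be replaced by $\kappa(x)$ in Eq. (18) for the unchanged algorithm.

**Setup:**
Let $\mathcal X=\mathbb R^2$, $l(u)=-u^{(1)}$, $\kappa=\|\cdot\|_1$ and $h(\rho)=\rho$. The constant $L=1$ is valid. We have $F\ge0$, and $F(u)=u^{(2)}$ on the nonnegative quadrant. Take the minimizer $x=0$ and start from $x_0=y_0=(1,0)$, so that $D_0=1$. Since $\kappa(x)=0$, the printed inner count is $m=\lceil6KD_s\rceil$ for every $\delta$.

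**Result:**

**Proposition 1.** *For every $K\ge4$ there are $D_s\ge16$, $\delta>0$ and a run of the refined GCG-GS with $m=6KD_s$ and $\beta_k,\gamma_k$ as in Eq. (10), such that all iterates lie in $2\mathcal C$ and*

$$F(y_K)-F(x)=\frac{\sqrt{K/14}}{K(K+1)}.$$

The set $2\mathcal C$ has squared diameter $16$, so $D_s$ is a valid path bound. Thus Eq. (11) fails for $K>504$, and no other constant in place of its $6$ restores it.

*Proof.* There are arbitrarily large integer pairs $(j,m)$ with $S_m=2S_j$: start at $(2,3)$ and iterate $(j,m)\mapsto(3j+2m+2,\,4j+3m+3)$. Choose one with $D_s:=m/(6K)\ge16$.

Put $\sigma=(14K)^{-1/2}\le1/7$ and $c_k=1-7k\sigma^2\in[\frac12,1]$ for $0\le k\le K$. In stage $k$, write $c=c_{k+1}$ and $\beta=\beta_k\le2$, and let

$$u_t=\begin{cases}(c-\sigma,\ \beta\sigma/2),&1\le t\le j,\\(c+\sigma,\ 0),&j<t\le m.\end{cases} \tag{21}$$

Then $x_{k+1}=(c_{k+1},\beta_k\sigma/4)$. Since $y_K=\sum_{k<K}(k+1)x_{k+1}/S_K$, we obtain $F(y_K)=\sigma/(K+1)$, as claimed. It remains to check that the run is admissible.

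Take $a_t=(-1,0)$, with $\delta$ so large that the finitely many conditions (5) hold. The convex function of $\theta$ in Eq. (6) has slope $2-\beta((1-\alpha_t)u_t^{(1)}-c_k)\ge2-2\sigma>0$ at zero, so $\theta=0$ minimizes it. Let $\rho_0=\kappa(u_0)$, and define $\rho_{t+1}$ by equality in Eq. (6). By Eqs. (3)–(4),

$$E_{t+1}=(1-\alpha_t)E_t+\alpha_t\Phi(0)-\frac\beta2\alpha_t(1-\alpha_t)\|u_t\|^2.$$

Multiply by $S_{t+1}$, use $S_{t+1}\alpha_t(1-\alpha_t)\le t$, and sum. For $1\le n\le m$ this gives

$$E_n\ge\Phi(0)-\frac\beta2A_n,\qquad A_n=\sum_{t=1}^n\frac t{S_n}\|u_t\|^2.$$

The remaining requirement, $\rho_n\ge\kappa(u_n)$, is equivalent to $E_n\ge\Phi(u_n)$. Since $\Phi=F+\frac\beta2\|\cdot-x_k\|^2$, it suffices to show that

$$\frac2\beta F(u_n)+A_n+\|u_n-x_k\|^2\le\|x_k\|^2. \tag{22}$$

All second coordinates lie in $[0,\sigma]$. Hence $\|u_n-x_k\|^2\le(\sigma+7\sigma^2)^2+\sigma^2\le5\sigma^2$, and $\|u_t\|^2\le c^2\mp2c\sigma+2\sigma^2$ in the two cases of Eq. (21).

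- If $n\le j$, then $\frac2\beta F(u_n)=\sigma\le2c\sigma$ and $A_n\le c^2-2c\sigma+2\sigma^2$.
- If $n>j$, then $F(u_n)=0$. The indices $t\le j$ carry at least half the weight in $A_n$, so $A_n\le c^2+2\sigma^2$.

In both cases the left side of Eq. (22) is at most $c^2+7\sigma^2\le(c+7\sigma^2)^2=c_k^2\le\|x_k\|^2$. ∎

**Choice of Conventions:**
Two other possible readings of the original statement also fail, even with an exact LO and no **Improve** step.

First, it is not enough for $D_s$ to bound unscaled atoms. In $\mathbb R^n$, take $x=(1,\dots,1)/\sqrt n$, $l=\frac12\|\cdot-x\|^2$, $h(\rho)=\rho/n$, atoms $\pm e_i$, and $x_0=y_0=0$. Setting $\theta=0$ in Eq. (6) gives $\phi(u_t)\le E_t\le\phi(0)$ for $t\ge1$, and hence $\|u_t\|\le2\|x_k-g_k/\beta_k\|$. For fixed $K$, the iterates and atoms are therefore bounded independently of $m$ and $n$, so $m$ need not depend on $n$. But $y_K$ has at most $Km$ nonzero entries. Its error is at least $\frac12-o(1)$ as $n\to\infty$, which contradicts Eq. (11) for large $K$.

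Second, Eq. (37) of [Cheung and Lou, 2015] averages $u_0,\dots,u_{m-1}$, whereas their Algorithm 4 computes our Eq. (16). The former cannot serve as $w_k$. On $\mathbb R$, take $l=0$, $\kappa=|\cdot|$, $h(\rho)=M\rho$ with $M>2$, $x_0=1$, $x=0$ and $L=K=1$. Then $u_t=0$ for $t\ge1$. That average gives $F(y_1)=M/S_m$, which is unbounded in $M$.

## 5 Conclusion

One telescoping sum controls the inner loop of both versions of GCG-GS, without a separate conversion from primal error to duality gap. It yields the original numerical constants, provided that the gauge bound in the refined theorem covers the inner iterates. That proviso cannot be dropped for the original algorithm. It disappears when the last inner iterate updates the output and the average serves as the next proximal center.
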